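# Which Action Sets Admit Self-Concordant Perturbations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-concordant perturbation is a fixed noise law under which Follow-the-Perturbed-Leader plays, in expectation, the action prescribed by a self-concordant barrier. Lévy, Valeau, Akhavan and Rebeschini introduced these laws for adversarial linear bandits, constructed them on the hypercube and the Euclidean ball, and asked whether they exist on other sets. We settle this question for all polytopes and all strictly convex bodies. Every polytope admits one. A strictly convex body admits one if and only if its support function is $C^{2,1/2}$ with positive radii of curvature. In both classes, the Cauchy law works whenever any law does, and it gives $O(\sqrt{n\ln n})$ regret without forced exploration. In particular, the $\ell_p$ ball admits a self-concordant perturbation exactly when $p\in\{1,2,\infty\}$. We also show that on spanning tree polytopes the best parameter can be exponential in the dimension, and that the entropic barrier of the four-dimensional simplex cannot be replicated.

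## 1. Introduction

In *adversarial linear bandits*, a learner repeatedly picks a point of a convex body $K\subset\mathbb R^d$ and observes only the value of an unknown linear loss at that point. Its performance over $n$ rounds is measured by its regret against the best fixed point. *Follow-the-Regularized-Leader* (FTRL) stabilizes its decisions with a convex penalty. *Follow-the-Perturbed-Leader* (FTPL) adds noise to a linear program instead (Kalai and Vempala, 2005). The expected action of FTPL is an FTRL action, but not every penalty arises in this way (Hofbauer and Sandholm, 2002; Abernethy et al., 2014).

Self-concordant barriers are natural penalties under bandit feedback. With a barrier of parameter $\vartheta$, the SCRiBLe algorithm of Abernethy et al. (2012) has regret $O(d\sqrt{\vartheta n\ln n})$. Its generality rests on an existence theorem: every convex body has a barrier with $\vartheta\le d$ (Nesterov and Nemirovskii, 1994; Lee and Yue, 2021). The entropic barrier is one example (Bubeck and Eldan, 2015; Chewi, 2021).

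Lévy et al. (2026) introduced *self-concordant perturbations*, the noise laws whose associated penalty is such a barrier. In their algorithm, SC-FTPL, one law provides both regularization and exploration. It improves on SCRiBLe by a factor $\sqrt d$ on the hypercube and matches it on the Euclidean ball. They left the corresponding existence theorem open, and asked in particular whether the entropic barrier always comes from a perturbation.

Wei (2026) has since shown that FTPL with an adaptive Gaussian perturbation has regret $\widetilde O(d^{5/4}\sqrt n)$ on general action sets, and $\widetilde O(d\sqrt n)$ given an optimal design. The existence question concerns a single law, used unchanged in every round. To our knowledge, the only known examples were the hypercube, the ball, and their products and affine images.

Our contributions are as follows.

1. We prove that every polytope admits a self-concordant perturbation, namely the multivariate Cauchy law at an explicit scale. SC-FTPL then has regret $2\sqrt{\vartheta dn\ln n}+3$ for large $n$. For the resulting barrier, the $\sqrt d$ gain over SCRiBLe's bound therefore holds on every polytope.

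2. We characterize the strictly convex bodies that admit a self-concordant perturbation. The condition is positive curvature together with $C^{2,1/2}$ regularity, and the Cauchy law again suffices. The necessity proof covers all laws and all barriers.

3. We show that there is no counterpart of the bound $\vartheta\le d$. Over spanning tree polytopes of graphs with $m$ edges, the worst-case optimal parameter is $2^{\Theta(m)}$. We also answer the question about the entropic barrier in the negative.

On polytopes, our proof splits the noise into dyadic shells. Each shell sees only some of the edges, and derivatives orthogonal to those edges cancel exactly. On strictly convex bodies, we use the homogeneity of the support function to undo the convolution with the unknown law. Self-concordance far from the origin then becomes a statement about the boundary at small scales. The regret analysis adapts the stopping-time argument that Lévy et al. gave for the ball.

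Section 2 gives the setting and Section 3 the main results. Section 4 collects estimates valid on every convex body. Section 5 treats the two classes of action sets, and Section 6 discusses what remains open. Complete proofs are in the appendices.

## 2. Problem Setting

Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with non-empty interior. A lower-dimensional polytope is regarded as a convex body in its affine hull. Loss vectors $y_1,\dots,y_n$ are fixed in advance and satisfy $|\langle y_t,x\rangle|\le1$ on $K$. In round $t$ the learner plays $a_t\in K$ and observes $\langle y_t,a_t\rangle$. The regret is
$$R_n=\max_{u\in K}\ \mathbb E\sum_{t=1}^n\langle y_t,a_t-u\rangle .$$

Let $\phi(z)=\max_{x\in K}\langle z,x\rangle$ be the support function. For almost every $z$ the maximizer is unique, and it equals $a(z):=\nabla\phi(z)$.

A *$\vartheta$-self-concordant barrier* is a convex $C^3$ function $\mathcal R$ on $\operatorname{int}K$ that diverges at the boundary and satisfies
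$$|D^3\mathcal R[h,h,h]|\le2\,D^2\mathcal R[h,h]^{3/2},\qquad D\mathcal R[h]^2\le\vartheta\, D^2\mathcal R[h,h].$$

**Definition 1** (Lévy et al., 2026). An absolutely continuous law $\mathcal D$ on $\mathbb R^d$ is a *$\vartheta$-self-concordant perturbation* for $K$ if there is a $\vartheta$-self-concordant barrier $\mathcal R$ on $K$ whose Fenchel conjugate satisfies
$$\nabla\mathcal R^*(\theta)=\mathbb E_{\xi\sim\mathcal D}\,a(\theta+\xi)\qquad\text{for all }\theta\in\mathbb R^d .$$
We then say that $\mathcal D$ *replicates* $\mathcal R$.

For any absolutely continuous $\mathcal D$, set
$$F(\theta)=\mathbb E[\phi(\theta+\xi)-\phi(\xi)],\qquad Q(\theta)=\mathbb E[a(\theta+\xi)a(\theta+\xi)^\top].$$
Replication means that $F-\mathcal R^*$ is constant. We write $H=\nabla^2F$ and $\|h\|_\theta^2=h^\top H(\theta)h$.

SC-FTPL with learning rate $\eta$ starts from $\theta_0=0$. In round $t$ it draws a fresh $\xi_t\sim\mathcal D$ and sets
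$$a_t=a(\theta_{t-1}+\xi_t),\qquad \hat y_t=Q(\theta_{t-1})^{-1}a_t\langle y_t,a_t\rangle,\qquad\theta_t=\theta_{t-1}-\eta\hat y_t .$$

## 3. Main Results

Let $\zeta\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$ be independent. The *Cauchy law* $\mathcal C_\sigma$ is the law of $\sigma\zeta/|Z|$. Its density is proportional to $(\sigma^2+|\xi|^2)^{-(d+1)/2}$. We normalize the Gaussian width as $W(K)=\sqrt{2/\pi}\,\mathbb E\phi(\zeta)$.

**Polytopes.** Identify an edge $e$ with the difference of its endpoints. Let $N_e\subset e^\perp$ be its normal cone, and let $\gamma_e>0$ be the standard Gaussian measure of $N_e$ within $e^\perp$. Let $\lambda(K)>0$ be the smallest non-zero eigenvalue among the finitely many matrices
$$\sum_{e\in S}\gamma_e\,\frac{ee^\top}{|e|},\qquad S\text{ a non-empty set of edges.}$$

**Theorem 2** (Existence on every polytope). *There is a universal constant $C$ such that, for every polytope $K\subset\mathbb R^d$ and every $\sigma\ge Cd^3/\lambda(K)$, the law $\mathcal C_\sigma$ is a $\vartheta$-self-concordant perturbation for $K$ with $\vartheta=\sigma W(K)$. With this law and $\eta=\sqrt{\vartheta\ln n/(dn)}$, SC-FTPL satisfies*
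$$R_n\le2\sqrt{\vartheta d\,n\ln n}+3\qquad\text{for all }n\ge n_0(K,\sigma).$$

**Strictly convex bodies.** A body is strictly convex if its boundary contains no segment.

**Theorem 3** (Characterization of strictly convex bodies). *Let $d\ge2$ and let $K\subset\mathbb R^d$ be strictly convex. The following are equivalent.*

1. *$K$ admits a self-concordant perturbation.*
2. *$\mathcal C_\sigma$ is a self-concordant perturbation for $K$ for all large $\sigma$.*
3. *On $\mathbb R^d\setminus\{0\}$, the function $\phi$ is $C^2$ with a locally $\tfrac12$-Hölder Hessian, and $\nabla^2\phi(u)$ is positive definite on $u^\perp$ for every $u\ne0$.*

*In this case, SC-FTPL with $\mathcal C_\sigma$ and a suitable learning rate has regret $O(\sqrt{n\ln n})$, with a constant depending on $K$ and $\sigma$.*

**Corollary 4.** *Let $d\ge2$. The unit $\ell_p$ ball admits a self-concordant perturbation if and only if $p\in\{1,2,\infty\}$. The convex bodies that admit one form a dense, meagre set for the Hausdorff metric.*

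*Proof.* The cases $p=1,\infty$ follow from Theorem 2, and $p=2$ from Theorem 3. For any other $p$, the ball is strictly convex and $\phi(e_1+te_2)=(1+|t|^q)^{1/q}$ with $q\ne2$. This function does not have a finite positive second derivative at $t=0$.

Polytopes are dense. Outside a meagre set, convex bodies are strictly convex (Klee, 1959) and their boundary is not $C^2$ (Gruber, 1977). Condition 3 implies a $C^2$ boundary (Schneider, 2014, Section 2.5). ∎

**The size of the parameter.** The parameter in Theorem 2 can be exponential in $d$. This cannot be avoided by changing the law or the barrier.

**Theorem 5** (Spanning trees). *For every $j\ge1$ there is a connected graph with fewer than $12j$ edges such that every self-concordant perturbation for its spanning tree polytope has*
$$\vartheta\ge\frac14\binom{2j}{j}.$$
*The same bound holds for the complete graph on $6j+1$ vertices. Conversely, a Cauchy law achieves $\vartheta=2^{O(m)}$ for every connected graph with $m$ edges.*

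The entropic barrier fails in a much smaller example.

**Proposition 6.** *No law replicates the entropic barrier of the four-dimensional simplex.*

## 4. From Barriers to the Cauchy Perturbation

### 4.1 Self-Concordant Barriers

We use the following standard facts (Nesterov and Nemirovskii, 1994, Chapter 2; Nesterov, 2004, Chapter 4). Let $\mathcal R$ be a $\vartheta$-self-concordant barrier on $K$, and write $F=\mathcal R^*$ and $x=\nabla F(\theta)$.

**(B1)** We have $\vartheta\ge1$. The function $F$ is $C^3$ on $\mathbb R^d$, its Hessian is positive definite, $\nabla F$ is the inverse of $\nabla\mathcal R$, and
$$|D^3F(\theta)[h_1,h_2,h_3]|\le2\|h_1\|_\theta\|h_2\|_\theta\|h_3\|_\theta,\qquad\|\theta\|_\theta^2\le\vartheta .$$
Conversely, suppose a $C^3$ function $F$ on $\mathbb R^d$ has a positive definite Hessian and satisfies these inequalities for $h_1=h_2=h_3$. Then $\nabla F(\mathbb R^d)$ is open and convex, and $F^*$ is a $\vartheta$-self-concordant barrier on it.

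**(B2)** The Dikin ellipsoid $x+H(\theta)^{1/2}\mathbb B^d$ lies in $K$, where $\mathbb B^d$ is the unit ball. Every $y\in K$ satisfies $\langle\theta,y-x\rangle\le\vartheta$. If also $\langle\theta,y-x\rangle\ge0$, then $y-x\in3\vartheta H(\theta)^{1/2}\mathbb B^d$.

**(B3)** If $\|h\|_\theta\le\frac12$, then $F(\theta+h)-F(\theta)-\langle x,h\rangle\le\|h\|_\theta^2$. If $x^*$ minimizes $\mathcal R$, $u\in K$ and $0<s\le1$, then $\mathcal R((1-s)u+sx^*)\le\mathcal R(x^*)+\vartheta\ln(1/s)$.

### 4.2 Estimates on Every Convex Body

For the Cauchy law, all requirements except the third-derivative bound hold automatically. Write $\langle\theta\rangle=\sqrt{1+|\theta|^2}$.

**Proposition 7.** *Let $K$ be any convex body and $\mathcal D=\mathcal C_1$. Then $F$ is smooth, and for all $\theta,h,k$:*

- (a) $\|\theta\|_\theta^2\le W(K)$;
- (b) *$H(\theta)\succeq c\langle\theta\rangle^{-2}I$ and $Q(\theta)\succeq c\langle\theta\rangle^{-1}I$, with $c=c(K)>0$;*
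- (c) $|D^3F(\theta)[\theta,h,k]|\le(d+1)\|h\|_\theta\|k\|_\theta$.

*If moreover*
$$|D^3F(\theta)[h,h,h]|\le L\|h\|_\theta^3\qquad\text{for all }\theta,h,\tag{1}$$
*then $\mathcal C_\sigma$ is a $\sigma W(K)$-self-concordant perturbation for every $\sigma\ge L^2/4$.*

Inequality (1) is preserved by sums, and orthogonal projections of Cauchy laws are Cauchy. Our existence results therefore extend to finite Minkowski sums and products of the sets they cover. For example, the segment $[-1,1]$ has $F''(\theta)=\frac2\pi(1+\theta^2)^{-1}$ and $L^2=2\pi$. Hence $\mathcal C_{\pi/2}$ has parameter $d$ on the hypercube, matching the construction of Lévy et al.

**Proposition 8.** *Let $\mathcal D$ be a $\vartheta$-self-concordant perturbation with $H(\theta)\preceq\beta Q(\theta)$ and $Q(\theta)\succeq c\langle\theta\rangle^{-1}I$ for all $\theta$. With $\eta=\sqrt{\vartheta\ln n/(\beta dn)}$, SC-FTPL satisfies $R_n\le2\sqrt{\beta\vartheta dn\ln n}+3$ for all sufficiently large $n$.*

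Both propositions are proved in Appendix B.

## 5. Analysis for Two Classes of Action Sets

### 5.1 Polytope Case

**Proposition 9.** *Let $K$ be a polytope and $\mathcal D=\mathcal C_1$. Then (1) holds with $L=Cd^{3/2}\lambda(K)^{-1/2}$ for a universal constant $C$. Moreover, $H\preceq L^2Q$.*

**Proof sketch.** Let $h_R$ be the projection of $h$ onto the span of the edges whose normal cones are within distance about $R$ of $\theta$. The Cauchy tail reaches these cones often enough to give $\|h\|_\theta\gtrsim|h_R|/R$. On the shell $|\xi|\approx R$, differentiating along $h$ is the same as differentiating along $h_R$, which costs a factor of order $d|h_R|/R$. These two estimates match at every scale. See Appendix C.1. ∎

**Proof of Theorem 2.** Take $\sigma\ge L^2$. Proposition 7 gives self-concordance. Under $\mathcal C_\sigma$, the Hessian and second moment at $\theta$ are $\sigma^{-1}H(\theta/\sigma)$ and $Q(\theta/\sigma)$. Proposition 8 therefore applies with $\beta=1$. ∎

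**Proof sketch of Theorem 5.** By (B2), the expected maximizer of $\langle\xi,\cdot\rangle$ over any face must lie well inside that face. We exhibit $\binom{2j}j$ faces that are pyramids. Each apex must be selected with probability at least $1/(4\vartheta)$, and the corresponding events are disjoint. See Appendix C.2. ∎

Proposition 6 is proved in Appendix C.3.

### 5.2 Strictly Convex Case

**Proposition 10.** *Suppose condition 3 of Theorem 3 holds and $\mathcal D=\mathcal C_1$. Then (1) holds for some $L$, and $H(\theta)\preceq C\langle\theta\rangle^{-1}I$.*

**Proposition 11.** *If $d\ge2$ and a strictly convex body admits a self-concordant perturbation, then condition 3 of Theorem 3 holds.*

**Proof sketch.** At distance $r$ from the origin, the Hessian has order $r^{-1}$, so self-concordance permits a third derivative of order $r^{-3/2}$. The noise smooths over an angle $1/r$. An $\alpha$-Hölder Hessian thus produces a third derivative of order $r^{-1-\alpha}$, which explains the threshold $\alpha=\frac12$.

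For necessity, we transfer derivative bounds from the unknown law to Gaussian smoothing and improve them until they reach these rates. We then show that a zero of $\partial_h^2\phi$ spreads along the whole line in direction $h$, which would force $K$ to have zero width. See Appendix D. ∎

**Proof of Theorem 3.** Propositions 10 and 7 give $3\Rightarrow2$. The implication $2\Rightarrow1$ is immediate, and Proposition 11 gives $1\Rightarrow3$. Propositions 10 and 7(b) give $H\preceq\beta Q$ for some $\beta$, so Proposition 8 bounds the regret. ∎

## 6. Future Directions

Our classification does not cover all convex bodies. Apart from Minkowski sums and products, it leaves open the sets that have both flat and curved parts, such as the nuclear norm ball. We do not know whether the Cauchy law works on every body that admits a self-concordant perturbation.

Our regret constants depend on the action set, and in general they are larger than those of Wei (2026). Our negative results concern the replication of barriers and are not regret lower bounds. It would be useful to identify the polytopes whose optimal parameter is polynomial in $d$.

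## Appendix A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. The letters $c,C$ denote positive constants that may change from line to line.

The density of $\mathcal C_1$ is $p(\xi)=c_d\langle\xi\rangle^{-d-1}$. It satisfies $|\nabla p|\le(d+1)p/\langle\xi\rangle$.

The distributional Hessian of $\phi$ is a positive semidefinite matrix-valued measure $\mu$. By homogeneity, $\mu(sB)=s^{d-1}\mu(B)$ for $s>0$.

Finally, $G(\theta)=\mathbb E\phi(\theta+\zeta)$ is the Gaussian smoothing of $\phi$, and $M=\nabla^2G$, $T=\nabla^3G$. Since $a=\nabla\phi$ is bounded, all derivatives of $G$ of positive order are bounded.

## Appendix B. Proofs of the General Estimates

### B.1 Proof of Proposition 7

The map $a$ is bounded and all derivatives of $p$ are integrable. Hence $\nabla F=a*p$ is smooth and
$$H(\theta)=\int p(z-\theta)\,\mu(dz).\tag{2}$$

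**Step 1: Proof of (a).** Since $a$ is homogeneous of degree zero, $\nabla F(\theta)=\mathbb E\nabla G(|Z|\theta)$. With $g(s)=G(s\theta)$, this gives
$$\|\theta\|_\theta^2=\mathbb E\big[|Z|\,g''(|Z|)\big]\le\sqrt{2/\pi}\int_0^\infty sg''(s)\,ds .$$
We have $g'(s)\le\phi(\theta)$ because $\nabla G\in K$, and $g(s)\ge s\phi(\theta)$ by Jensen's inequality. Thus $\int_0^S sg''=Sg'(S)-g(S)+g(0)\le G(0)$ for every $S$.

**Step 2: Proof of (b).** Let $r=\langle\theta\rangle$. On $r\mathbb B^d$ we have $p(z-\theta)\ge cr^{-d-1}$. Therefore
$$H(\theta)\succeq cr^{-2}\mu(\mathbb B^d),\qquad Q(\theta)\succeq cr^{-1}\int_{\mathbb B^d}a(z)a(z)^\top dz .$$
Suppose either matrix on the right had a null vector $h\neq0$. Then $\partial_h^2\phi$ would vanish on the open unit ball, and hence everywhere. This gives $\phi(h)+\phi(-h)=0$, which is impossible because $K$ has non-empty interior.

**Step 3: Proof of (c).** By (2) and scaling, $H(s\theta)=\int s^{d-1}p(s(z-\theta))\,\mu(dz)$. The logarithmic derivative of the integrand at $s=1$ lies in $[-2,d-1]$. Hence the symmetric form $D^3F(\theta)[\theta,\cdot,\cdot]$ lies between $-(d+1)H(\theta)$ and $(d+1)H(\theta)$.

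**Step 4: Rescaling.** The potential of $\mathcal C_\sigma$ is $F_\sigma(\theta)=\sigma F(\theta/\sigma)$. It satisfies (1) with constant $L/\sqrt\sigma\le2$, and (a) with bound $\sigma W(K)$. By (b) and (B1), $F_\sigma^*$ is a barrier with this parameter on the open convex set $\nabla F_\sigma(\mathbb R^d)\subset K$.

If $\phi$ is differentiable at $u$, then $\nabla F_\sigma(ru)\to a(u)$ as $r\to\infty$. The closure of $\nabla F_\sigma(\mathbb R^d)$ therefore contains all exposed points of $K$. Their closed convex hull is $K$, so $\nabla F_\sigma(\mathbb R^d)=\operatorname{int}K$. ∎

### B.2 Proof of Proposition 8

Constants here do not depend on $n$ or $t$. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ rounds, and write $\theta=\theta_{t-1}$. Since $|\langle y_t,a_t\rangle|\le1$,
$$\mathbb E_{t-1}\|\hat y_t\|_\theta^2\le\operatorname{tr}(HQ^{-1})\le\beta d,\qquad\mathbb E_{t-1}|\hat y_t|^2\le\operatorname{tr}Q^{-1}\le C\langle\theta\rangle .$$
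Almost surely, we also have $\|\hat y_t\|_\theta^2\le\beta a_t^\top Q^{-1}a_t\le C_0\langle\theta\rangle$.

**Step 1: Stopping.** Let $\tau$ be the first $t$ with $\langle\theta_t\rangle>1/(4C_0\eta^2)$, capped at $n$. The estimates are unbiased, so $N_t=\theta_t+\eta\sum_{s\le t}y_s$ is a martingale. The vectors $y_s$ are bounded because $K$ has non-empty interior. Hence $V=\mathbb E|N_n|^2<\infty$ satisfies
$$V\le C\eta^2n\,(1+\eta n+\sqrt V).$$
Thus $V=O(\sqrt n\ln^{3/2}n)$. The threshold defining $\tau$ has order $n/\ln n$, while $\eta n=O(\sqrt{n\ln n})$. For large $n$, Doob's inequality gives
$$\mathbb P(\tau<n)\le CVn^{-2}\ln^2n\le\frac1{2n}.$$

**Step 2: Regret before $\tau$.** Let $x_t=\nabla F(\theta_{t-1})=\mathbb E_{t-1}a_t$ and $u'=(1-1/n)u+x^*/n$. For $t\le\tau$ we have $\eta\|\hat y_t\|_{\theta_{t-1}}\le\frac12$. Summing the first inequality in (B3) and applying the Fenchel–Young inequality gives
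$$\eta\sum_{t\le\tau}\langle\hat y_t,x_t-u'\rangle\le\mathcal R(u')-\mathcal R(x^*)+\eta^2\sum_{t\le\tau}\|\hat y_t\|_{\theta_{t-1}}^2 .$$
The event $\{t\le\tau\}$ is determined before round $t$. Taking expectations and using (B3) again,
$$\mathbb E\sum_{t\le\tau}\langle y_t,a_t-u'\rangle\le\frac{\vartheta\ln n}\eta+\eta\beta dn .$$
The rounds after $\tau$ contribute at most $2n\,\mathbb P(\tau<n)\le1$. Replacing $u'$ by $u$ costs at most $2$. ∎

## Appendix C. Proofs of Results on Polytopes

### C.1 Proof of Proposition 9

Constants in this proof are universal. The map $a$ is constant inside the normal cone of each vertex and jumps by $\pm e$ across $N_e$. Thus
$$\mu=\sum_e\frac{ee^\top}{|e|}\,\mathcal H^{d-1}|_{N_e},\tag{3}$$
where $\mathcal H^{d-1}$ is surface measure. Fix $\theta$ and $h$, and set $r_e=\min_{z\in N_e}\langle z-\theta\rangle$. For $R\ge1$, let $h_R$ be the orthogonal projection of $h$ onto $\operatorname{span}\{e:r_e\le R\}$.

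**Step 1: Lower-bounding the Hessian.** Let $z_e\in N_e$ attain $r_e$, and put $v=z_e-\theta$. Since $N_e$ is a convex cone, it contains $z_e+N_e$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. From $p(\xi)=\mathbb E[|Z|^d\varphi(|Z|\xi)]$ we get
$$\int_{N_e}p(z-\theta)\,d\mathcal H^{d-1}(z)\ge\mathbb E\Big[|Z|\int_{N_e}\varphi(y+|Z|v)\,d\mathcal H^{d-1}(y)\Big].$$
For $s\ge0$ we have $\varphi(y+sv)\ge\varphi(y)\exp(-s|v||y|-s^2|v|^2/2)$. The measure $\varphi\,d\mathcal H^{d-1}$ on $N_e$ has mass $\gamma_e/\sqrt{2\pi}$. After normalization, the mean of $|y|$ is at most $\sqrt d$, because $N_e$ is a cone.

By Jensen's inequality, the inner integral is therefore at least $c\gamma_e$ whenever $|Z|\le1/(r_e\sqrt d)$. The left side is thus at least $c\gamma_e/(dr_e^2)$. With (2) and (3), this gives, for every $R\ge1$,
$$\|h\|_\theta^2\ge\frac c{dR^2}\sum_{e:\,r_e\le R}\gamma_e\frac{\langle e,h\rangle^2}{|e|}\ge\frac{c\,\lambda(K)}{d}\,\frac{|h_R|^2}{R^2}.\tag{4}$$

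**Step 2: Cancellation on a ball.** Let $g(\xi)=\langle a(\theta+\xi),h\rangle$, and let $\nu=\partial_hg$, a non-negative measure. Then
$$\|h\|_\theta^2=\int p\,d\nu=-\int g\,\partial_hp\,d\xi,\qquad D^3F(\theta)[h,h,h]=-\int\partial_hp\,d\nu .\tag{5}$$
On the open ball $\{\langle\xi\rangle<R\}$, formula (3) shows that $\nabla g$ takes values in $\operatorname{span}\{e:r_e\le R\}$. Hence $\partial_{h-h_R}g=0$ there in the sense of distributions. Differentiating along $h$ gives $\partial_{h-h_R}\nu=0$ on the same ball.

**Step 3: Summing over shells.** Take a smooth partition of unity $(\chi_k)_{k\ge0}$ with $\chi_k$ supported in $S_k=\{2^{k-1}\le\langle\xi\rangle\le2^{k+1}\}$ and $|\nabla\chi_k|\le C2^{-k}$. In the last two integrals of (5), write $\partial_hp=\sum_k\partial_h(\chi_kp)$.

By Step 2, we may replace the $k$th term by $\partial_{h^{(k)}}(\chi_kp)$, where $h^{(k)}=h_{2^{k+2}}$. Each point lies in at most three shells, so (4) gives
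$$\sum_k|\partial_{h^{(k)}}(\chi_kp)|\le Cd\sum_k2^{-k}|h^{(k)}|\,p\,\mathbf 1_{S_k}\le L\|h\|_\theta\,p,$$
with $L=Cd^{3/2}\lambda(K)^{-1/2}$. Substituting in (5),
$$|D^3F(\theta)[h,h,h]|\le L\|h\|_\theta^3,\qquad\|h\|_\theta^2\le L\|h\|_\theta\,\mathbb E|g(\xi)| .$$
The first inequality is (1). The second gives $\|h\|_\theta^2\le L^2\,\mathbb Eg(\xi)^2=L^2h^\top Q(\theta)h$. ∎

### C.2 Proof of Theorem 5

**Step 1: A condition on faces.** Let $\mathcal D$ be a $\vartheta$-self-concordant perturbation for a polytope $K$. Let $\Gamma$ be the face on which $\langle u,\cdot\rangle$ is maximal, and set $x_r=\nabla F(ru)$. By bounded convergence, as $r\to\infty$,
$$x_r\to x_\Gamma:=\mathbb E\operatorname*{arg\,max}_{x\in\Gamma}\langle\xi,x\rangle,$$
where the maximizer is almost surely unique.

For $y\in\Gamma$ we have $\langle ru,y-x_r\rangle\ge0$. By (B2), $x_r+(x_r-y)/(3\vartheta)\in K$. The limit of these points lies in $K\cap\operatorname{aff}\Gamma=\Gamma$. Hence every affine function $s$ that is non-negative on $\Gamma$ satisfies
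$$s(x_\Gamma)\ge\frac{s(y)}{3\vartheta+1}\ge\frac{s(y)}{4\vartheta}.\tag{6}$$

**Step 2: The graph.** Take vertices $b_0,\dots,b_{2j}$, and vertices $u_i,v_i$ for $1\le i\le2j$. For each $i$, include the edges
$$f_i=u_iv_i,\qquad b_{i-1}u_i,\qquad v_ib_i,\qquad b_{i-1}b_i,\qquad b_0u_i,\qquad v_ib_{2j}.$$
There are $6j+1$ vertices and $12j-2$ distinct edges. The argument below is unchanged if further edges are added, so it also covers the complete graph.

For $S\subset\{1,\dots,2j\}$ with $|S|=j$, define a forest $E_S$ as follows.

- For $i\in S$, it contains $b_{i-1}b_i$, $b_0u_i$ and $v_ib_{2j}$.
- For $i\notin S$, it contains $b_{i-1}u_i$ and $v_ib_i$.

The spanning trees that contain $E_S$ and otherwise use only the edges $f_i$ are the vertices of a face $\Gamma_S$. After contracting $E_S$, the edges $f_i$ with $i\notin S$ form a path of length $j$. The edges $f_i$ with $i\in S$ all join the two ends of this path.

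One vertex $y_S$ of $\Gamma_S$ uses the whole path. The other vertices are obtained by exchanging any one path edge for any one edge $f_i$ with $i\in S$.

**Step 3: The lower bound.** The function $s(x)=1-\sum_{i\in S}x_{f_i}$ equals $1$ at $y_S$ and $0$ at the other vertices of $\Gamma_S$. By (6), $y_S$ is the unique maximizer of $\langle\xi,\cdot\rangle$ on $\Gamma_S$ with probability at least $1/(4\vartheta)$. On this event,
$$\max_{i\in S}\xi_{f_i}<\min_{i\notin S}\xi_{f_i}.$$
These events are disjoint for distinct sets $S$. Therefore $\binom{2j}j\le4\vartheta$.

**Step 4: The upper bound.** Consider a connected graph with $m$ edges. An edge $e$ of its spanning tree polytope joins two trees $B,B'$ that differ by one exchange, say of $i$ and $k$.

Draw a standard Gaussian vector $z$ in $e^\perp\subset\mathbb R^m$, so that $z_i=z_k$. With probability $2^{-O(m)}$ we have $|z_i|\le1$, while $z\ge1$ on $B\cap B'$ and $z\le-1$ outside $B\cup B'$. Both trees then have maximum weight. Components of $z$ orthogonal to the polytope do not affect which trees are optimal, so $\gamma_e\ge2^{-O(m)}$.

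Any sum of matrices $ee^\top$ is the Laplacian of a multigraph on $m$ nodes. Its non-zero eigenvalues are at least $m^{-2}$. Hence $\lambda(K)\ge2^{-O(m)}$. Since $W(K)\le m$, Theorem 2 gives the claim. ∎

### C.3 Proof of Proposition 6

We use the sign test for random utility models, which Hofbauer and Sandholm (2002) applied to the logarithmic barrier. Let $K=\{x\in\mathbb R_+^4:\sum_ix_i\le1\}$. The conjugate of its entropic barrier is $\Lambda(\theta)=\ln\int_Ke^{\langle\theta,x\rangle}dx$.

If a law replicated this barrier, then with $z=\theta+\xi$,
$$\partial_1\Lambda(\theta)=\mathbb E\big[\mathbf 1\{z_1>\max(0,z_4)\}\,\mathbf 1\{z_1>z_2\}\,\mathbf 1\{z_1>z_3\}\big].$$
The last two factors are non-increasing in $\theta_2$ and $\theta_3$, respectively. Mixed second differences in these two variables are therefore non-negative, so $\partial_1\partial_2\partial_3\Lambda\ge0$.

Now take $\theta_4=0$ and $\theta_1,\theta_2,\theta_3<0$. Integrating out $x_4$ leaves the factor $(1-x_1-x_2-x_3)_+$ on $\mathbb R_+^3$. Dropping the positive part gives
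$$e^{\Lambda(\theta)}=\frac{1+\theta_1^{-1}+\theta_2^{-1}+\theta_3^{-1}}{-\theta_1\theta_2\theta_3}+E(\theta),$$
where $E$ is an integral over $\{x_1+x_2+x_3>1\}$. At $\theta=(-r,-r,-r,0)$, the term $E$ and its first three derivatives in $(\theta_1,\theta_2,\theta_3)$ are $O(e^{-r})$. At this point,
$$\partial_1\partial_2\partial_3\Lambda=-2r^{-6}(1-3/r)^{-3}+O(e^{-r/2}),$$
which is negative for large $r$. ∎

## Appendix D. Proofs of Results on Strictly Convex Bodies

Constants may now depend on $K$ and $\mathcal D$. Suppose $\phi$ is $C^2$ away from the origin, with a locally $\frac12$-Hölder Hessian. Homogeneity then gives, for $r=|\theta|>0$ and $|v|\le r/2$,
$$|\nabla^2\phi(\theta)|\le C/r,\qquad|\nabla^2\phi(\theta+v)-\nabla^2\phi(\theta)|\le Cr^{-3/2}|v|^{1/2}.\tag{7}$$
Since $d\ge2$, scaling shows that $\mu$ has no atom at the origin. So in this case $\mu(dz)=\nabla^2\phi(z)\,dz$.

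### D.1 Proof of Proposition 10

On bounded sets of $\theta$, both claims follow from smoothness and Proposition 7(b). Assume that $r=|\theta|$ is large. Splitting (2) at $|z-\theta|=r/2$ and using (7) gives $|H(\theta)|\le C/r$.

Since $\int\nabla p=0$,
$$\nabla^3F(\theta)=-\int\big(\nabla^2\phi(\theta+\xi)-\nabla^2\phi(\theta)\big)\otimes\nabla p(\xi)\,d\xi .$$
By (7), the region $|\xi|\le r/2$ contributes at most $Cr^{-3/2}$. Its complement contributes at most
$$C\int_{|\xi|>r/2}\big(|\theta+\xi|^{-1}+r^{-1}\big)|\xi|^{-d-2}\,d\xi\le Cr^{-3}.$$
Thus $|\nabla^3F(\theta)|\le Cr^{-3/2}$.

Write $h=s\theta+v$ with $v\perp\theta$. Proposition 7(b) gives $|s|\le C\|h\|_\theta$. Proposition 7(a) and the triangle inequality then give $\|v\|_\theta\le C\|h\|_\theta$.

By compactness of the sphere, $\nabla^2\phi(\theta)[v,v]\ge c|v|^2/r$. For large $r$, (7) extends this bound to the unit ball around $\theta$. Restricting (2) to that ball gives $\|v\|_\theta^2\ge c|v|^2/r$. Consequently $|D^3F[v,v,v]|\le C\|h\|_\theta^3$.

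Finally,
$$D^3F[h,h,h]=D^3F[v,v,v]+s\big(D^3F[\theta,h,h]+D^3F[\theta,h,v]+D^3F[\theta,v,v]\big).$$
Proposition 7(c) bounds the remaining terms by $C\|h\|_\theta^3$. ∎

### D.2 Proof of Proposition 11

Let $\mathcal D$ be a $\vartheta$-self-concordant perturbation for the strictly convex body $K$, with potential $F$. Steps 1–5 prove the regularity of $\phi$. Steps 6–7 prove that its Hessian is non-degenerate.

**Step 1: Two consequences of strict convexity.** By (B2), $H$ is bounded. Moreover,
$$|H(\theta)|\to0\quad\text{as }|\theta|\to\infty.\tag{8}$$
Indeed, $\nabla F(\theta)$ approaches $\partial K$ as $|\theta|\to\infty$. If (8) failed, a limit of Dikin ellipsoids would contain a segment in $K$ whose midpoint is on the boundary.

Next fix a unit vector $u$, and let $b=\phi(u)+\phi(-u)>0$. Applying (B2) at $\pm ru$ and adding the two bounds gives
$$\mathbb E\big[b-\langle u,a(\xi+ru)-a(\xi-ru)\rangle\big]\le2\vartheta/r .$$
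The integrand is non-negative. By strict convexity, $a$ is uniformly continuous on the unit sphere. So the integrand is at least $b/2$ when $|\xi|\ge Cr$. It follows that
$$\mathbb P(|\xi|\ge t)\le C/t\qquad(t>0).\tag{9}$$

**Step 2: Undoing the convolution.** Let $U$ be uniform on $[1,2]$, with $U,\xi,\zeta$ independent. For $\varepsilon\in(0,1]$, set
$$X=\varepsilon U\xi,\qquad Af(\theta)=\mathbb Ef(\theta+X).$$
By (9), $|X|$ has a density bounded at $t$ by $\frac2t\,\mathbb P(\varepsilon|\xi|\ge t/2)\le C\varepsilon/t^2$.

We use the norms $\|f\|_\omega=\sup_\theta|f(\theta)|/\omega(\theta)$, where
$$\omega(\theta)=\langle\theta\rangle^{-\alpha}+\delta,\qquad\alpha\in\{\tfrac34,1,\tfrac98,\tfrac32\},\quad\delta\ge0 .$$
No constant will depend on $\delta$. In this step, none depends on $\varepsilon$ either.

With $r=|\theta|$, we have $\int_1^\infty\langle t-r\rangle^{-\alpha}t^{-2}dt\le C\langle r\rangle^{-\alpha}$, as is seen by splitting at $|t-r|=r/2$. Since $|\theta+X|\ge\big||X|-r\big|$, it follows that
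$$\mathbb E[\omega(\theta+X);|X|>1]\le C\varepsilon\,\omega(\theta),\qquad\|Af\|_\omega\le C\|f\|_\omega .\tag{10}$$

Homogeneity gives $G(\theta)=2^{-1/2}\,\mathbb EG(\sqrt2\theta+\zeta)$. By Gaussian integration by parts,
$$\nabla T(\theta)=2\sqrt2\,\mathbb E[\zeta\otimes T(\sqrt2\theta+\zeta)].$$
Since $\omega(\sqrt2\theta+\zeta)\le C\langle\zeta\rangle^\alpha\omega(\theta)$, we obtain
$$\|\nabla T\|_\omega\le C\|T\|_\omega .\tag{11}$$

To bound $T(\theta+X)-T(\theta)$, use (11) when $|X|\le1$ and (10) otherwise. This gives
$$\|AT-T\|_\omega\le C\big(\mathbb E\min(1,|X|)+\varepsilon\big)\|T\|_\omega .$$
Fix $\varepsilon$ so small that the factor on the right is at most $\frac12$. When $\delta>0$, the norm $\|T\|_\omega$ is finite, so
$$\|T\|_\omega\le2\|AT\|_\omega .\tag{12}$$
Letting $\delta\downarrow0$ proves (12) for $\delta=0$ as well.

**Step 3: Transferring self-concordance.** Let $\widetilde F$ be the potential of the perturbation $Y=X+\zeta$. Its Hessian is $\widetilde H=AM$, and its third derivative is $AT$. By homogeneity,
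$$\nabla\widetilde F(\theta)=\mathbb E\nabla F(\theta'),\qquad\theta'=\frac{\theta+\zeta}{\varepsilon U}.$$
By (B1), along any path $\ln H[h,h]$ changes by at most twice the length of the path in the local norm. The segment from $\theta$ to $\theta+\zeta$ has length at most $C|\zeta|$, because $H$ is bounded. The radial segment from $\theta+\zeta$ to $\theta'$ has length at most $\sqrt\vartheta\,|\ln(\varepsilon U)|$. Therefore
$$e^{-C(1+|\zeta|)}H(\theta)\preceq H(\theta')\preceq e^{C(1+|\zeta|)}H(\theta).$$
Differentiating under the expectation gives $cH\preceq\widetilde H\preceq CH$ and
$$|D^3\widetilde F[h_1,h_2,h_3]|\le C\prod_{i=1}^3\widetilde H[h_i,h_i]^{1/2}.\tag{13}$$
In particular, $|AT|\le C|\widetilde H|^{3/2}$.

**Step 4: Decay rates.** Differentiate $\mathbb E\phi(\theta+s\zeta)=sG(\theta/s)$ at $s=1$. This gives $\Delta G=G-\langle\theta,\nabla G\rangle$. Taking two more derivatives yields
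$$\frac d{ds}\big[sM(s\theta)\big]=-(\Delta M)(s\theta).\tag{14}$$
Integrating over $s\in[0,1]$ and using (11) and (12),
$$|M(\theta)|\le C\|AT\|_\omega\int_0^1\omega(s\theta)\,ds .\tag{15}$$

First take $\alpha=\frac34$ and $\delta>0$. The integral in (15) is at most $C\omega(\theta)$. By (10), $\|\widetilde H\|_\omega\le C_1\|AT\|_\omega$ for some constant $C_1$. By (8) and Step 3, we have $|AT|\le|\widetilde H|/(2C_1)$ outside a fixed ball. Hence
$$\|\widetilde H\|_\omega\le\tfrac12\|\widetilde H\|_\omega+C .$$
The left side is finite, so it is at most $2C$. Letting $\delta\downarrow0$ gives $|\widetilde H|\le C\langle\theta\rangle^{-3/4}$.

From now on take $\delta=0$. By (13), $|AT|\le C\langle\theta\rangle^{-9/8}$. Then (15) with $\alpha=\frac98$ gives $|M|\le C\langle\theta\rangle^{-1}$, and (10) with $\alpha=1$ gives the same bound for $\widetilde H$. Applying (13) once more, followed by (12) and (11) with $\alpha=\frac32$, we conclude that
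$$|M|+|\widetilde H|\le C\langle\theta\rangle^{-1},\qquad|T|+|\nabla T|\le C\langle\theta\rangle^{-3/2}.\tag{16}$$

**Step 5: Regularity.** We recover Hölder continuity from the smoothed functions in the classical way (compare Stein, 1970, Chapter V). The matrix $M_s(z)=sM(sz)$ is the Hessian of $z\mapsto\mathbb E\phi(z+\zeta/s)$. For $|z|\ge\frac12$, equations (14) and (16) give
$$|\partial_sM_s(z)|\le Cs^{-3/2},\qquad|\nabla M_s(z)|\le Cs^{1/2}.$$
So $M_s$ converges uniformly on this set as $s\to\infty$. By homogeneity, $\phi$ is $C^2$ away from the origin, and $|M_s-\nabla^2\phi|\le Cs^{-1/2}$ for $|z|\ge\frac12$. For $z,z'$ within distance $\frac12$ of the same unit vector,
$$|\nabla^2\phi(z)-\nabla^2\phi(z')|\le Cs^{-1/2}+Cs^{1/2}|z-z'| .$$
The choice $s=1/|z-z'|$ proves $\frac12$-Hölder continuity. In particular, (7) holds.

**Step 6: A sharper comparison.** Fix a unit vector $h$, and set
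$$\rho=\partial_h^2\phi\ge0,\qquad q(\theta)=\widetilde H(\theta)[h,h]=\mathbb E\rho(\theta+Y)>0 .$$
We claim that for all sufficiently large $r=|\theta|$,
$$q(\theta)\le C\Big(\rho(\theta)+\frac{\ln r}{r^2}\Big),\qquad\rho(\theta)\le C\Big(q(\theta)+\frac{\ln r}{r^2}\Big).\tag{17}$$

Let $r\ge2$. If $|Y|>r/2$, then $|X|>r/4$ or $|\zeta|>r/4$. For the first event, average over $\zeta$ and use (16):
$$\mathbb E[\rho(\theta+Y);|X|>r/4]\le C\int_{r/4}^\infty\frac{dt}{\langle t-r\rangle\,t^2}\le C\,\frac{\ln r}{r^2}.$$
The second event contributes at most $Cr^{-2}$ by Hölder's inequality. Here we use $\rho(z)\le C/|z|$ and $\sup_y\mathbb E|y+\zeta|^{-3/2}<\infty$, which holds for $d\ge2$. Thus
$$\mathbb E[\rho(\theta+Y);|Y|>r/2]\le Cr^{-2}\ln r .\tag{18}$$
We also have $\mathbb P(|Y|>t)\le C/t$, and hence $\mathbb E|Y|^{1/2}<\infty$. Combining these facts with (7) and (18) gives
$$|q(\theta)-\rho(\theta)|\le Cr^{-3/2}.\tag{19}$$

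By (13) and (16), $|\nabla\ln q(\theta)|\le C\langle\theta\rangle^{-1/2}$. Take $|z|=1$ and $0<|z'-z|\le\frac12$, and put $s=|z-z'|^{-2}$. The points $sz$ and $sz'$ are at distance $\sqrt s$, so $q(sz)$ and $q(sz')$ are within a constant factor of each other. By (19) and homogeneity,
$$\rho(z')=s\rho(sz')\le Cs\,q(sz)+Cs^{-1/2}\le C\big(\rho(z)+|z-z'|\big).$$
The same bound holds with $z$ and $z'$ exchanged. After rescaling, for $|v|\le r/2$,
$$\rho(\theta+v)\le C\big(\rho(\theta)+|v|r^{-2}\big),\qquad\rho(\theta)\le C\big(\rho(\theta+v)+|v|r^{-2}\big).$$
Put $v=Y$ and integrate over the event $\{|Y|\le r/2\}$. This event has probability at least $\frac12$ for large $r$, and $\mathbb E[|Y|;|Y|\le r/2]\le C\ln r$. Together with (18), this proves (17).

**Step 7: Zeros spread along lines.** Suppose that $\rho(u)=0$ for some unit vector $u\perp h$. Write $z_t=u+th$, so that $|z_t|\ge1$. We claim that there are constants $c,k_0,k_1>0$ such that, for all $k\ge k_0$,
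$$\rho(z_t)\le e^{-k}\quad\text{and}\quad|t'-t|\le\frac c{\sqrt k}\qquad\Longrightarrow\qquad\rho(z_{t'})\le e^{-k+k_1}.\tag{20}$$

To see this, take $s=ke^k$. The first inequality in (17) gives $q(sz_t)\le Ck/s^2$. By (13), $q^{-1/2}$ is uniformly Lipschitz along lines parallel to $h$. If $c$ is small enough, it follows that $q(sz_{t'})\le4Ck/s^2$. The second inequality in (17) then gives
$$\rho(z_{t'})=s\rho(sz_{t'})\le C'k/s=C'e^{-k},$$
which proves (20).

The hypothesis of (20) holds at $t=0$ for every $k$. For large $k$, apply (20) successively $\lfloor k/(2k_1)\rfloor$ times. The exponent stays between $k/2$ and $k$, so each application extends the interval by at least $c/\sqrt k$. Thus
$$\rho(z_t)\le e^{-k/2}\qquad\text{for }|t|\le c'\sqrt k .$$
Letting $k\to\infty$ shows that $\rho$ vanishes on $u+\mathbb Rh$. Hence $\phi$ is affine on this line, and
$$\phi(h)+\phi(-h)=\lim_{t\to\infty}\frac{\phi(u+th)+\phi(u-th)}t=0 .$$
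This contradicts the fact that $K$ has non-empty interior. Therefore $\nabla^2\phi(u)$ is positive definite on $u^\perp$ for every $u\ne0$. ∎
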